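\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Jbar}{\overline{J}}
\newcommand{\ind}{\mathbf{1}}
\setlist{leftmargin=*,itemsep=1pt,topsep=2pt}
\allowdisplaybreaks

\begin{document}

\title{Complete Ordinal Certificates for Expected Long-Run Average Costs of Borel Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a sound and complete proof rule for bounds on the expected long-run average cost of a Markov decision process with Borel state and action spaces.
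The bounds refer to a given initial distribution and to all policies whose expected absolute cost is finite at each time.
We assume no recurrence, continuity or compactness, and the cost may be unbounded.
We describe a violation of the bound by an increasing list of horizons.
A finite list is refuted by a Poisson inequality whose cost carries a time-dependent weight, and an ordinal variant shows that every infinite list is eventually refuted.
The certificate therefore depends on a countable auxiliary index, but each condition involves at most one transition and none mentions a policy.
We then prove two limits for all rules that use countably many reals and ordinals and have Borel conditions.
Arbitrarily large countable ordinals are necessary, already for deterministic models with two actions.
For two-player turn-based stochastic games, no such rule is sound and complete for lower bounds on the minimax expected average cost.
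In a jamming problem, our rule certifies the exact worst-case cost $0$, while the classical verification theorem, single-horizon values and pathwise bounds give nothing below $1/2$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{controlled} stochastic system that operates indefinitely is usually judged by its expected cost per step in the long run~\cite{ABFGM93}.
When a scheduler or an attacker chooses the actions, one needs an upper bound that holds for every policy.
When a designer chooses them, a lower bound for every policy shows how far a given controller can be from optimal.
Both statements quantify over policies and contain a limit of expectations.

A local certificate replaces the quantifier and the limit by inequalities over single transitions.
Bahari Kordabad, Majumdar, Sathiyanarayana and Soudjani~\cite{Source} recently gave such certificates for countable Markov chains without control.
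Their rule is complete when the chain is irreducible and positive recurrent and the cost is integrable in steady state.
They leave open the extensions to controlled chains and to general state spaces.

We treat both extensions and remove the recurrence assumption.
We also determine how far complete certification can be taken.
\begin{enumerate}[label=(\roman*)]
\item For every Borel Markov decision process and initial distribution, a bound on the upper or lower expected average cost holds for all policies with integrable one-step costs if and only if it has a local certificate (Theorem~\ref{thm:main}). This includes bounds that are exactly tight.
\item The certificate contains an ordinal variant. Every sound and complete rule with countably many values and Borel conditions needs arbitrarily large countable ordinals (Theorem~\ref{thm:ordinals}).
\item With a second player, ordinals no longer suffice. No rule of this kind is sound and complete for lower bounds on the minimax expected average cost (Theorem~\ref{thm:games}).
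\end{enumerate}
The generality has a price.
The functions in~\cite{Source} depend on the state alone.
Ours also depend on an index from a countable set, which is the same for all models.
We therefore do not solve \cite[Problem~1]{Source} in its literal form.
By (ii), its controlled version has no solution with real-valued functions and Borel conditions.

\smallskip
\emph{Our approach.}
Suppose that a policy violates an upper bound.
Then its expected average exceeds the bound at infinitely many horizons $n_1<n_2<\cdots$.
These horizons cannot be examined one at a time, because each of them may be bad for a different policy.
They cannot be examined along a single trajectory either, because averaging over trajectories may remove every peak.
We examine finitely many horizons together.
A weighted sum of their average costs is the criterion of a finite-horizon control problem, and a Poisson inequality with a decreasing weight bounds it for all policies.

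For finitely many actions and bounded costs, a minimax argument shows that these inequalities suffice.
In general they do not, because actions and costs can escape to infinity.
We use the freedom to thin out the list of horizons.
The entry $n_{j+1}$ can be taken so large that it also bounds, up to a small error, the size of everything that the policy does before time $n_j$.
The same list then serves as a modulus of tightness and of uniform integrability.
This adds a penalty term to the Poisson inequality and makes the rule complete.

\emph{Related work.}
The closest work is~\cite{Source}.
For controlled chains, solutions of the average-cost optimality equation or inequality are classical certificates.
Their existence is proved under recurrence conditions or bounds on relative discounted values~\cite{Hordijk74,Sennott89,ABFGM93}.
Linear programming and minimum pair methods typically use coercive costs~\cite{HL99,Yu19}.
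Section~\ref{sec:case} gives a valid bound that the classical verification theorem cannot prove with any bias.

Complete rules are known for properties of trajectories, such as almost-sure termination~\cite{MS25} and $\omega$-regular properties of Markov chains~\cite{AGIR26}.
Ordinal variants are classical for nondeterministic programs~\cite{AP86,Harel86} and are used for positive almost-sure termination in~\cite{MS24}.
Transfinite methods and determinacy theorems apply to the expectation of a pathwise limit~\cite{MaitraSudderth96,Martin98}.
Our criterion is a limit of expectations, which these results do not cover.

Several of our tools are borrowed.
Weighted evaluations of Markov decision processes are studied in~\cite{RV17}.
The passage from a pointwise limit to a uniform bound on a convex combination goes back to Mazur and Simons~\cite{Simons72}, and its ordinal complexity is studied in~\cite{AMT98}.
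Exhausting a Borel space by compact sets indexed by integer sequences is the idea behind Choquet's capacitability theorem~\cite[Sec.~30]{Kechris95}.
Theorem~\ref{thm:ordinals} adapts the recurrence argument of~\cite{Harel86}.
Finally, every coanalytic statement is equivalent to the well-foundedness of some tree~\cite{Kechris95}.
For our problem, the nodes of that generic tree approximate a policy.
The content of Theorem~\ref{thm:main} is that the policy can be eliminated: the nodes are lists of times, and the dynamics enters only through linear one-step inequalities.

\emph{Outline.}
Section~\ref{sec:setting} fixes the model.
Section~\ref{sec:weighted} develops the weighted Poisson inequality, and Section~\ref{sec:rule} turns it into the local rule.
Section~\ref{sec:limits} proves the two impossibility results.
The jamming problem is treated in Section~\ref{sec:case}, and Section~\ref{sec:conclusion} closes with open questions.

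\section{Setting and Problem Statement}
\label{sec:setting}

\subsection{Controlled Chains with Long-Run Average Cost}

Let $S$ and $A$ be standard Borel spaces of states and actions.
We fix a Polish topology on $S$ that generates its Borel sets.
The available state-action pairs form a Borel set $\Gamma\subseteq S\times A$, and every state has an available action.
The transition kernel $p(\cdot\mid x,a)$ and the cost $c:\Gamma\to\R$ are Borel measurable.
The initial state has a given distribution $\nu$.
We write $\mu(f)=\int f\,d\mu$ and
\[
 (Pf)(x,a)=\int_S f(y)\,p(dy\mid x,a),
\]
and we regard a function on $S$ as a function on $\Gamma$ when needed.

A policy $\sigma$ is a sequence of universally measurable kernels that choose an available action given the history.
It defines a process $(X_t,A_t)_{t\in\N}$, where $\N=\{0,1,\dots\}$.
The policy is \emph{admissible} if $\E^\sigma|c(X_t,A_t)|<\infty$ for every $t$.
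For a bounded cost all policies are admissible.

\begin{definition}[Average costs and bounds]
For an admissible policy and $N\ge1$ let
\[
 \gamma_N^\sigma=\frac1N\sum_{t=0}^{N-1}\E^\sigma[c(X_t,A_t)],
\]
and let $J^\sigma=\liminf_N\gamma^\sigma_N$ and $\Jbar^\sigma=\limsup_N\gamma^\sigma_N$.
A number $\rho\in\R$ is a valid \emph{strong bound} if $\Jbar^\sigma\le\rho$ for every admissible $\sigma$.
It is a valid \emph{weak bound} if $J^\sigma\le\rho$ for every admissible $\sigma$.
\end{definition}

Lower bounds are obtained by replacing $(c,\rho)$ with $(-c,-\rho)$.
The strong bound then reads $J^\sigma\ge\rho$.
The weak bound reads $\inf_\sigma\Jbar^\sigma\ge\rho$, which is a lower bound on the usual optimal average cost.
We therefore state everything for upper bounds.

\begin{problem}
\label{prob}
For each of the two types of bound, find conditions on a countable family of functions such that
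\begin{enumerate}[label=(\roman*)]
\item each condition involves at most one transition of the model, and no policy or limit in time,
\item the conditions imply that the bound is valid,
\item the conditions can be met for every valid bound.
\end{enumerate}
\end{problem}

\begin{remark}[Other policies]
Suppose that $\E^\sigma[c^+(X_t,A_t)]<\infty$ for all $\sigma$ and $t$, where $c^+=\max\{c,0\}$.
A policy that is not admissible then has $\gamma_N^\sigma=-\infty$ for large $N$, so a valid upper bound holds for all policies.
In particular, lower bounds for a cost that is bounded below hold for all policies.
\end{remark}

\subsection{Flows and Finite Horizons}

A \emph{flow} is a sequence $\mu=(\mu_t)_{t\in\N}$ of probability measures on $\Gamma$ such that
\begin{equation}
\label{eq:flow}
 \mu_0(f)=\nu(f),\qquad \mu_{t+1}(f)=\mu_t(Pf)
\end{equation}
for all $t$ and all bounded continuous $f:S\to\R$.
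These identities then hold for every universally measurable $f$ that is bounded below.
The flows form a convex set.
We use two standard facts from \cite[Chs.~7--9]{BS78}.
\begin{enumerate}[label=(F\arabic*)]
\item \label{F1} The flows are exactly the sequences of laws of $(X_t,A_t)$ under policies. A policy for a given flow is obtained by disintegrating each $\mu_t$ with respect to the state.
\item \label{F2} Let $r_0,\dots,r_{T-1}$ be bounded Borel functions on $\Gamma$. Set $h_T=0$ and
\[
 h_t(x)=\sup_{a:(x,a)\in\Gamma}(r_t+Ph_{t+1})(x,a).
\]
Then each $h_t$ is bounded and universally measurable, and $\nu(h_0)$ is the supremum of $\sum_{t<T}\mu_t(r_t)$ over all flows.
\end{enumerate}

\begin{lemma}[Separation]
\label{lem:sep}
Let $z_1,\dots,z_d$ be real affine functions of a flow, and let $\delta>0$.
Either some flow satisfies $z_i\ge-\delta$ for all $i$, or there is a probability vector $\eta$ such that $\sum_i\eta_iz_i\le-\delta$ for every flow.
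\end{lemma}

\subsection{Size Functions}

\begin{definition}[Size functions]
\emph{Size functions} are Borel functions $\ell_j:\Gamma\to\N$, $j\ge1$.
They are \emph{proper} if $\ell_j\ge|c|$ for all $j$ and $\Gamma$ has a complete separable metric, which generates its Borel sets, such that
\begin{enumerate}[label=(P\arabic*)]
\item \label{P1} $c$, $f$ and $Pf$ are continuous on $\Gamma$ for every bounded continuous $f:S\to\R$,
\item \label{P2} for all $j$ and $n$, finitely many balls of radius $2^{-j}$ cover the set $\{\ell_j\le n\}$.
\end{enumerate}
\end{definition}

If $\Gamma$ is countable, any single function $\ell\ge|c|$ with finite sublevel sets can serve as every $\ell_j$.
If $\Gamma$ is a closed subset of a Euclidean space, $c$ is continuous and $p$ is weakly continuous, one can take $\ell_j(x,a)=\lceil|c(x,a)|+\|(x,a)\|\rceil$.
Properness is not an assumption on the model, because the metric can be chosen freely.

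\begin{lemma}[Size functions and limits of flows]
\label{lem:size}
Every model has proper size functions.
For a metric as in the definition above, every sequence of flows that is tight at each time has a subsequence that converges weakly at each time to a flow.
\end{lemma}

Lemmas~\ref{lem:sep} and~\ref{lem:size} are proved in Appendix~\ref{app:basic}.

\section{The Weighted Poisson Inequality}
\label{sec:weighted}

This section defines an inequality that excludes a simultaneous violation at finitely many horizons.
It then proves that, for a valid bound, every infinite list of horizons has an initial segment that can be excluded in this way.
We fix $\rho$, the type of the bound, and size functions.

\subsection{Refutations and Their Soundness}

A \emph{schedule} is a list $s=(n_1,\dots,n_k)$ of integers with $k\ge1$ and $1\le n_1<\dots<n_k$.
Its set of horizons is
\[
 H(s)=\begin{cases}
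 \{n_1,n_2,\dots,n_k\}&\text{for a strong bound},\\
 \{N\in\N\mid n_1\le N\le n_k\}&\text{for a weak bound}.
 \end{cases}
\]
This is the only place where the two types differ.
We also set
\begin{equation}
\label{eq:ej}
 \rho_s=\rho+\frac1{n_1},\qquad
 e_j=(1+|c|)\,\ind_{\{\ell_j>n_{j+1}\}}
\end{equation}
for $1\le j<k$.

\begin{definition}[Refutation]
\label{def:ref}
A \emph{refutation} of $s$ consists of numbers $\theta_N\ge0$ for $N\in H(s)$, numbers $\beta_j\ge0$ for $1\le j<k$, and universally measurable functions $h_0,\dots,h_{n_k}:S\to(-\infty,\infty]$ that are bounded below.
With the \emph{weight} and the \emph{penalty}
\[
 \lambda_t=\sum_{N\in H(s),\,N>t}\theta_N,\qquad
 b_t=\sum_{j<k,\ n_j>t}\beta_je_j,
\]
they must satisfy
\begin{enumerate}[label=(R\arabic*)]
\item \label{R1} for every $(x,a)\in\Gamma$ and $t<n_k$,
\[
 h_t(x)\ge\lambda_t\bigl(c(x,a)-\rho_s\bigr)-b_t(x,a)+(Ph_{t+1})(x,a),
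\]
\item \label{R2} $h_{n_k}(x)\ge0$ for every $x\in S$,
\item \label{R3} $\nu(h_0)+\sum_{j<k}2^{-j}\beta_j<0$.
\end{enumerate}
The refutation is \emph{bounded} if all $h_t$ are bounded.
\end{definition}

Condition~\ref{R1} is the \emph{weighted Poisson inequality}.
With weight one, no penalty and $h_t=h$, it is the usual inequality $\rho_s+h\ge c+Ph$.
Here the weight decreases to zero, and it can drop only at the horizons of $s$.
The value $h_t(x)=\infty$ can be used for states that are not reachable at time $t$.

\begin{lemma}[Soundness of a refutation]
\label{lem:ref}
If $s$ has a refutation, then no admissible policy $\sigma$, with flow $\mu$, satisfies both
\begin{align}
 \gamma^\sigma_N&\ge\rho_s &&\text{for all }N\in H(s),\label{eq:bad}\\
 \sum_{t<n_j}\mu_t(e_j)&\le2^{-j}&&\text{for all }j<k.\label{eq:tight}
\end{align}
If all $\beta_j$ are zero, no admissible policy satisfies~\eqref{eq:bad}.
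\end{lemma}

\begin{proof}
Integrate~\ref{R1} with respect to $\mu_t$.
The cost and the penalty are integrable by admissibility, and $\mu_t(Ph_{t+1})=\mu_{t+1}(h_{t+1})$ by~\eqref{eq:flow}.
Chaining these inequalities and using~\ref{R2} gives
\[
 \nu(h_0)\ge\sum_{N\in H(s)}\theta_NN(\gamma_N^\sigma-\rho_s)
 -\sum_{j<k}\beta_j\sum_{t<n_j}\mu_t(e_j).
\]
Under the stated conditions the right side is at least $-\sum_{j<k}2^{-j}\beta_j$.
This contradicts~\ref{R3}.
\end{proof}

\begin{example}[The penalty is needed]
\label{ex:count}
At the initial state $o$, the policy chooses $a\in\N$ at cost $0$ and moves to the state $a$.
From $x\ge1$ the system moves to $x-1$ at cost $1$.
The state $0$ is absorbing and has cost $0$.
The strong bound $\rho=0$ is valid by bounded convergence.
However, the choice $a=n_k$ gives $\gamma_N=1-1/N$ for all $N\le n_k$.
Hence no schedule with $n_1\ge2$ has a refutation without penalty.

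Now let $\ell_j(o,a)=a$, and let $\ell_j=0$ elsewhere.
Choose $j$ with $2^{-j}\le1/(2n_1)$, and suppose that the schedule is long enough that $n_k>2n_1n_{j+1}$.
Take $\theta_{n_k}=1/n_k$ and $\beta_j=1$, and set all other coefficients to zero.
Along every path, the sum of $\lambda_t(c-\rho_s)-b_t$ is at most $n_{j+1}/n_k-1/n_1<-2^{-j}$.
Fact~\ref{F2} then gives a refutation.
\end{example}

\subsection{Existence of Refutations}

\begin{theorem}[Refutation or violation]
\label{thm:alt}
Let the size functions be proper, and let $1\le n_1<n_2<\cdots$ be an infinite sequence.
Write $s_k=(n_1,\dots,n_k)$.
If no $s_k$ has a bounded refutation, then an admissible policy $\sigma$ satisfies
\[
 \gamma^\sigma_N\ge\rho+\frac1{n_1}\qquad\text{for all }N\in\bigcup_kH(s_k).
\]
\end{theorem}

\begin{proof}
Let $\rho'=\rho+1/n_1$ and $D_j=\{\ell_j>n_{j+1}\}$.
For $k\ge2$ and $j<k$ define
\[
 c_k=c\,\ind_{\Gamma\setminus D_{k-1}},\qquad
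 e_{j,k}=(1+|c_k|)\,\ind_{D_j}.
\]
Since $\ell_{k-1}\ge|c|$, we have $|c_k|\le n_k$.
Thus these functions are bounded, and
\begin{equation}
\label{eq:dom}
 c_k\ge c-e_{k-1},\qquad e_{j,k}\le e_j.
\end{equation}

\emph{Step 1: approximate violations.}
Fix $k\ge2$ and consider the affine functions
\begin{align*}
 z_N(\mu)&=2^{1-k}+\sum_{t<N}\mu_t(c_k-\rho'),&&N\in H(s_{k-1}),\\
 z_j'(\mu)&=2^{-j}-\sum_{t<n_j}\mu_t(e_{j,k}),&&1\le j<k.
\end{align*}
We claim that some flow $\mu^k$ makes all of them at least $-2^{-k}$.
Otherwise Lemma~\ref{lem:sep} gives $\theta_N\ge0$ and $\beta'_j\ge0$ such that $\sum_N\theta_Nz_N+\sum_j\beta_j'z_j'\le-2^{-k}$ for every flow.
Set $\theta_N=0$ for the remaining $N\in H(s_k)$, and define $\lambda_t$ as in Definition~\ref{def:ref}.
Then $\lambda_t\le\lambda_0=\sum_N\theta_N$, and $\lambda_t=0$ for $t\ge n_{k-1}$.
Apply~\ref{F2} with $T=n_k$ and
\[
 r_t=\lambda_t(c_k-\rho')-\sum_{j<k,\ n_j>t}\beta_j'e_{j,k}.
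\]
This gives bounded functions with $h_{n_k}=0$, $h_t\ge r_t+Ph_{t+1}$ and
\[
 \nu(h_0)+2^{1-k}\lambda_0+\sum_{j<k}2^{-j}\beta_j'<0.
\]
Put $\beta_{k-1}=\beta'_{k-1}+\lambda_0$, and $\beta_j=\beta_j'$ for $j<k-1$.
The last display is then~\ref{R3}.
For $t<n_{k-1}$, \eqref{eq:dom} gives $r_t\ge\lambda_t(c-\rho')-b_t$.
For $t\ge n_{k-1}$ both sides of this inequality vanish.
Hence~\ref{R1} holds, and $s_k$ has a bounded refutation.
This contradiction proves the claim.

The flows $\mu^k$ therefore satisfy
\begin{align}
 \sum_{t<N}\mu_t^k(c_k)&\ge N\rho'-2^{2-k},&&N\in H(s_{k-1}),\label{eq:a}\\
 \mu^k_t(e_{j,k})&\le2^{1-j},&&j<k,\ t<n_j.\label{eq:b}
\end{align}

\emph{Step 2: a limit flow.}
Fix $t$ and $\eta>0$, and choose $j$ with $n_j>t$ and $2^{1-j}\le\eta$.
By~\ref{P2}, finitely many balls of radius $\eta$ cover $\Gamma\setminus D_j$.
By~\eqref{eq:b}, their union has $\mu_t^k$-measure at least $1-\eta$ for every $k>j$.
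Since $\Gamma$ is separable, adding finitely many balls gives the same bound for $k\le j$.
Apply this with $\eta2^{-i}$ in place of $\eta$ for $i=1,2,\dots$, and intersect the closures of the resulting unions.
The intersection is closed and totally bounded, hence compact, and it has measure at least $1-\eta$ for every $k$.
Thus $(\mu^k_t)_k$ is tight.
By Lemma~\ref{lem:size}, along a subsequence, $\mu_t^k$ converges weakly to $\mu_t$ for every $t$, and $\mu$ is a flow.

\emph{Step 3: convergence of the costs.}
Fix $t$, and let $Z_k$ have the law of $c_k$ under $\mu_t^k$.
For large $k$, \eqref{eq:b} gives $\mu_t^k(c_k\ne c)\le\mu_t^k(D_{k-1})\le2^{2-k}$.
The cost is continuous by~\ref{P1}.
Hence, along the subsequence, $Z_k$ converges in distribution to the law of $c$ under $\mu_t$.

Let $n_j>t$.
The set $\{|c_k|>n_{j+1}\}$ is contained in $D_j$, and it is empty for $k\le j$.
By~\eqref{eq:b},
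\[
 \sup_k\E\bigl[|Z_k|\,\ind_{\{|Z_k|>n_{j+1}\}}\bigr]\le2^{1-j}.
\]
The variables $Z_k$ are therefore uniformly integrable.
It follows that $\mu_t(|c|)<\infty$ and that $\mu_t^k(c_k)\to\mu_t(c)$ along the subsequence~\cite[Thm.~3.5]{Billingsley99}.

By~\ref{F1}, the flow $\mu$ belongs to an admissible policy $\sigma$.
Passing to the limit in~\eqref{eq:a} gives $\gamma_N^\sigma\ge\rho'$ for every $N\in\bigcup_kH(s_k)$.
\end{proof}

\section{The Local Rule}
\label{sec:rule}

Theorem~\ref{thm:alt} still quantifies over infinite sequences.
An ordinal variant on the countable set of schedules removes this last nonlocal condition.

\subsection{The Rule}

For $s=(n_1,\dots,n_k)$ and $n>n_k$, we write $(s,n)$ for the schedule extended by $n$.

\begin{definition}[Local certificate]
A \emph{local certificate} for the strong or weak bound $\rho$ consists of size functions, an ordinal $U(s)$ for every schedule $s$, and a triple $(\theta^s,\beta^s,h^s)$ for every $s$ with $U(s)=0$, such that
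\begin{enumerate}[label=(L\arabic*)]
\item \label{L1} if $U(s)>0$, then $U(s,n)<U(s)$ for every $n>n_k$,
\item \label{L2} if $U(s)=0$, then $(\theta^s,\beta^s,h^s)$ is a refutation of $s$.
\end{enumerate}
\end{definition}

We call $U$ the \emph{variant}.
It does not depend on the state, and~\ref{L1} does not involve the model.
The dynamics enters only through~\ref{R1}, one transition at a time.
Properness of the size functions is not a condition of the rule and need not be checked.

\begin{theorem}[Soundness and completeness]
\label{thm:main}
For every model of Section~\ref{sec:setting} and every $\rho\in\R$, the strong bound $\rho$ is valid if and only if it has a local certificate.
The same holds for the weak bound.
For a valid bound one can use any proper size functions, countable ordinals, and bounded functions $h^s_t$.
\end{theorem}

\begin{proof}
\emph{Soundness.}
Let a certificate be given, and suppose that an admissible policy $\sigma$ with flow $\mu$ violates the bound.
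For some $\varepsilon>0$ the set $M=\{N\mid\gamma_N^\sigma\ge\rho+\varepsilon\}$ is infinite.
For a weak bound we can choose $\varepsilon$ such that $M$ contains all large integers.
Pick $n_1\in M$ with $1/n_1\le\varepsilon$.
For a weak bound, also require that $M$ contains every $N\ge n_1$.

Given $n_j$, dominated convergence shows that
\[
 \lim_{n\to\infty}\sum_{t<n_j}\mu_t\bigl((1+|c|)\ind_{\{\ell_j>n\}}\bigr)=0.
\]
Pick $n_{j+1}>n_j$ in $M$ such that the sum is at most $2^{-j}$ for $n=n_{j+1}$.
Then $\sigma$ satisfies~\eqref{eq:bad} and~\eqref{eq:tight} for every $s_k=(n_1,\dots,n_k)$.
By Lemma~\ref{lem:ref} and~\ref{L2}, $U(s_k)>0$ for all $k$.
By~\ref{L1}, the ordinals $U(s_k)$ form an infinite decreasing sequence, which is impossible.

\emph{Completeness.}
Let the bound be valid, and take proper size functions, which exist by Lemma~\ref{lem:size}.
Let $\mathcal T$ be the set of schedules without a bounded refutation.
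A refutation of $s$ extends to $(s,n)$ when the new coefficients and functions are set to zero.
Hence $\mathcal T$ is closed under taking initial segments.
If $\mathcal T$ had an infinite branch, Theorem~\ref{thm:alt} would give an admissible policy with $\Jbar^\sigma\ge\rho+1/n_1$ in the strong case, and with $J^\sigma\ge\rho+1/n_1$ in the weak case.
Thus $\mathcal T$ is well founded.

Set $U(s)=0$ for $s\notin\mathcal T$, and define
\[
 U(s)=\sup_{n>n_k}\bigl(U(s,n)+1\bigr),\qquad s\in\mathcal T,
\]
by well-founded recursion.
Each $U(s)$ is a countable ordinal, and~\ref{L1} holds.
Choosing a bounded refutation for every $s\notin\mathcal T$ gives~\ref{L2}.
\end{proof}

This settles Problem~\ref{prob}.

\subsection{Finite Action Sets}

For finitely many actions and a bounded cost the rule simplifies, and it gives formulas for the best bounds.
For a set $M$ of positive integers, let $\Delta(M)$ be the set of finitely supported probability vectors on $M$.
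For such a vector $q$ let
\[
 v(q)=\sup_\sigma\sum_Nq_N\gamma_N^\sigma.
\]
By~\ref{F2}, a finite backward recursion computes $v(q)$.

\begin{theorem}[Finite action sets]
\label{thm:finite}
Let $A$ be finite and $c$ bounded. Then
\begin{align}
 \sup_\sigma\Jbar^\sigma&=\sup_{M\text{ infinite}}\ \inf_{q\in\Delta(M)}v(q),\label{eq:dual1}\\
 \sup_\sigma J^\sigma&=\sup_{m\ge1}\ \inf_{q\in\Delta(\{m,m+1,\dots\})}v(q).\label{eq:dual2}
\end{align}
Every valid bound has a certificate without penalties.
For a weak bound, the variant of this certificate can take values in $\N$.
\end{theorem}

\begin{proof}
Let $\bar\mu$ be the flow of the policy that chooses uniformly among the available actions.
Induction on $t$ gives $\mu_t\le|A|^{t+1}\bar\mu_t$ for every flow $\mu$.
Hence every sequence of flows is tight at each time, in the metric of Lemma~\ref{lem:size}.

Fix an infinite $M$ and let $r=\inf_{q\in\Delta(M)}v(q)$.
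Every policy satisfies $\inf_{N\in M}\gamma^\sigma_N\le r$.
Conversely, apply Lemma~\ref{lem:sep} with $\delta=1/k$ to the functions $\gamma_N-r$, where $N$ runs over the first $k$ elements of $M$.
The second alternative contradicts the definition of $r$.
Thus some flow has $\gamma_N\ge r-1/k$ for these $N$.
A limit flow from Lemma~\ref{lem:size} has $\gamma_N\ge r$ on all of $M$, because $c$ is bounded and continuous.
Therefore
\[
 \sup_\sigma\inf_{N\in M}\gamma_N^\sigma=\inf_{q\in\Delta(M)}v(q).
\]
The supremum over all infinite $M$ gives~\eqref{eq:dual1}.
The supremum over the sets $\{m,m+1,\dots\}$ gives~\eqref{eq:dual2}.

Let $\rho$ be valid and let $n_1<n_2<\cdots$ be given.
By~\eqref{eq:dual1} or~\eqref{eq:dual2}, some $q$ supported in some $H(s_k)$ satisfies $v(q)<\rho+1/n_1$.
With $\theta_N=q_N/N$, fact~\ref{F2} gives a refutation of $s_k$ without penalty.
The variant is constructed as in Theorem~\ref{thm:main}.
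For a weak bound, $q$ can be chosen to depend only on $n_1$.
If $L(n_1)$ is the largest point of its support, we can take $U(s)=\max\{L(n_1)-n_k,0\}$.
\end{proof}

\begin{remark}[Chains without control]
With a single action and a bounded cost, one horizon per refutation suffices, and the rule reduces to the backward evaluation of the finite-horizon costs.
On positive recurrent chains the rule of~\cite{Source} is more economical.
Its certificate also covers all initial states at once, whereas ours is given for each initial distribution.
\end{remark}

\begin{remark}[Finding refutations]
For fixed size functions, \ref{R1}--\ref{R3} are linear in $(\theta,\beta,h)$.
Suppose that the action sets are finite and that $\nu$ and all transitions have finite support.
We can then set $h_t=\infty$ outside the states that are reachable at time $t$, and the search for a refutation is a finite linear program.
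\end{remark}

\section{The Limits of Certification}
\label{sec:limits}

We now show that no other design of the rule avoids the ordinals, and that Theorem~\ref{thm:main} has no counterpart for two players.

\subsection{Certificate Systems}

An \emph{arena} is a countable model without its cost.
We consider the costs in $\mathcal C=\{0,1\}^S$, with the product topology.

\begin{definition}[Certificate system]
A \emph{certificate system} on an arena is a Borel set $B\subseteq\mathcal C\times\R^\N\times2^{\N\times\N}$.
It \emph{accepts} $c$ if there are reals $(u_i)$ and ordinals $(o_i)$ such that
\[
 \bigl(c,\ (u_i)_{i\in\N},\ \{(i,j)\mid o_i<o_j\}\bigr)\in B.
\]
It has \emph{bounded height} if there is a countable ordinal $o$ such that every accepted cost is accepted with all $o_i<o$.
\end{definition}

The conditions of a system need not be local or computable.
A rule with countably many real-valued functions on the states and Borel conditions has bounded height.
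This includes the rule of~\cite{Source} imposed for every action.
Our local rule, for a fixed $\rho$, is also a certificate system.

We recall some terms from~\cite[Secs.~14 and~37]{Kechris95}.
In Polish spaces, analytic sets are projections of Borel sets, and coanalytic sets are their complements.
The $\mathbf\Sigma^1_2$ sets are projections of coanalytic sets, and the $\mathbf\Pi^1_2$ sets are their complements.
Let $\Omega$ be the space of infinite binary sequences.
It contains an analytic set that is not coanalytic, and a $\mathbf\Pi^1_2$ set that is not $\mathbf\Sigma^1_2$.
For $x\in\Omega^d$, we write $x|n$ for the first $n$ bits of each component.

\begin{lemma}[Normal forms]
\label{lem:dst}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set of costs accepted by a certificate system is $\mathbf\Sigma^1_2$. It is analytic if the system has bounded height.
\item For every analytic $E\subseteq\Omega^d$ there is a set $R$ of tuples of finite words such that $x\in E$ if and only if some $\zeta\in\Omega$ satisfies $(x,\zeta)|n\in R$ for infinitely many $n$.
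\end{enumerate}
\end{lemma}

These standard facts are verified in Appendix~\ref{app:dst}.
Both constructions below use the \emph{tree arena}.
Its states are the finite binary words, it starts at the empty word, and its two actions append a bit.
For $n\ge1$, \emph{block $n$} consists of the times $t$ with $n!\le t<(n+1)!$.
During block $n$ the first $n$ bits are already known.
The block makes up the fraction $n/(n+1)$ of the time up to its end.
The cost at time $0$ is zero.

\subsection{Ordinals Are Necessary}

\begin{theorem}[Unbounded height]
\label{thm:ordinals}
On the tree arena, no certificate system of bounded height accepts every cost with $\sup_\sigma\Jbar^\sigma=0$ and no cost with $\sup_\sigma\Jbar^\sigma=1$.
In particular, no countable ordinal bounds the variants needed in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $E\subseteq\Omega$ be analytic and not coanalytic, with $R$ as in Lemma~\ref{lem:dst}.
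For $y\in\Omega$ we define a cost $c_y$.
Along a path $\zeta$, it equals $1$ during block $n$ if $(y,\zeta)|n\in R$, and $0$ otherwise.
The map $y\mapsto c_y$ is continuous.

If $y\in E$, some path has cost $1$ in infinitely many blocks, and $\sup_\sigma\Jbar^\sigma=1$.
If $y\notin E$, the cost is eventually $0$ on every path, and bounded convergence gives $\Jbar^\sigma=0$ for every policy.
A system as in the statement would accept $c_y$ exactly for $y\notin E$.
By Lemma~\ref{lem:dst}, the complement of $E$ would be analytic, a contradiction.
\end{proof}

\subsection{Ordinals Do Not Suffice for Games}

The \emph{game arena} consists of two copies of the tree arena.
A fair coin selects the copy in which the play starts.
The minimizer chooses all actions in the first copy, and the maximizer chooses all actions in the second.
Both observe the state and may randomize.
For their strategies $\sigma$ and $\tau$, the minimax expected average cost is
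\[
 V(c)=\inf_\sigma\sup_\tau\Jbar^{\sigma,\tau}.
\]
The players never move on the same trajectory.
They interact only because the expectation is taken before the limit.

\begin{theorem}[No complete rule for games]
\label{thm:games}
On the game arena, no certificate system accepts every cost with $V(c)=1$ and no cost with $V(c)\le\frac12$.
\end{theorem}

\begin{proof}
Let $E\subseteq\Omega$ be $\mathbf\Pi^1_2$ and not $\mathbf\Sigma^1_2$.
Then $y\in E$ holds exactly when $(y,\alpha)$ lies in a fixed analytic set for every $\alpha\in\Omega$.
Take $R$ for this analytic set from Lemma~\ref{lem:dst}.
Given $y$, call $n$ a \emph{hit} of $(\alpha,\zeta)$ if $(y,\alpha,\zeta)|n\in R$.
Thus $y\in E$ if and only if for every $\alpha$ there is $\zeta$ such that $(\alpha,\zeta)$ has infinitely many hits.

\emph{The cost.}
Let $C_1,C_2,\dots$ be a list of subsets of $\Omega$ such that $C_n$ depends only on the first $n$ bits, and every set that depends on finitely many bits occurs infinitely often.
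For integers $1\le m_1<\dots<m_k$, let $Q(m_1,\dots,m_k)$ be the set of all $\alpha$ for which there is $\zeta$ such that $(\alpha,\zeta)$ has a hit in each interval $[m_i,m_{i+1})$, $1\le i<k$.
For $k\le1$ this set is $\Omega$.
These sets decrease when the list is extended, and each depends on finitely many bits of $\alpha$ and $y$.

Along a path $\alpha$ of the minimizer, the cost $c_y$ equals $1$ during block $n$ if $\alpha\in C_n$.
For a path of the maximizer, let $m_1<m_2<\cdots$ be the positions of its ones, counted from $1$.
Along this path, $c_y$ equals $1$ during block $n$ if, for some $k\ge0$,
\begin{equation}
\label{eq:claim}
 n=m_{k+1}\quad\text{and}\quad C_n=Q(m_1,\dots,m_k).
\end{equation}
All other costs are $0$.
The cost during block $n$ depends only on the first $n$ bits of the path and of $y$.
Hence $c_y$ is a function of the state, and $y\mapsto c_y$ is continuous.

\emph{If $y\in E$, then $V(c_y)=1$.}
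Fix $\eta>0$ and a strategy of the minimizer.
It defines a law $\pi$ for her path $\alpha$.
The Jankov--von Neumann theorem~\cite[Thm.~18.1]{Kechris95} gives a universally measurable map $\alpha\mapsto\zeta(\alpha)$ such that $(\alpha,\zeta(\alpha))$ always has infinitely many hits.
Choose $m_1$ with $C_{m_1}=\Omega$.
Given $m_1,\dots,m_k$, choose $m_{k+1}>m_k$ with $C_{m_{k+1}}=Q(m_1,\dots,m_k)$, and so large that
\[
 \pi\bigl((\alpha,\zeta(\alpha))\text{ has no hit in }[m_k,m_{k+1})\bigr)\le\eta2^{-k}.
\]
Then $\pi(Q(m_1,\dots,m_k))\ge1-\eta$ for every $k$.
Let the maximizer play the path with ones at $m_1,m_2,\dots$.
Throughout each block $m_{k+1}$, the expected cost is at least $\frac12(1-\eta)+\frac12$.
Hence $\Jbar^{\sigma,\tau}\ge1-\eta/2$, and $V(c_y)=1$.

\emph{If $y\notin E$, then $V(c_y)\le\frac12$.}
The minimizer plays a path $\alpha$ such that $(\alpha,\zeta)$ has finitely many hits for every $\zeta$.
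Consider a path of the maximizer with infinitely many ones.
If $\alpha\in Q(m_1,\dots,m_k)$ for all $k$, the sets of witnesses $\zeta$ are nonempty, compact and decreasing.
A common witness would give infinitely many hits.
Hence $\alpha\notin Q(m_1,\dots,m_k)$ for large $k$.
By~\eqref{eq:claim}, in every sufficiently late block at most one of the two paths has cost $1$.
The same is true if the maximizer's path has finitely many ones.
In both cases the mean of the two running averages has limit superior at most $\frac12$.
The reverse Fatou lemma extends this bound to randomized strategies of the maximizer.

A system as in the statement would accept $c_y$ exactly for $y\in E$.
By Lemma~\ref{lem:dst}, $E$ would be $\mathbf\Sigma^1_2$, a contradiction.
\end{proof}

The theorem concerns lower bounds on $V$.
The guarantee of a given strategy of the minimizer in a countable game can still be certified.
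Fixing that strategy leaves a Markov decision process on the countable set of histories, to which Theorem~\ref{thm:main} applies.

\section{Case Study: Jamming a Rekeyed Channel}
\label{sec:case}

We apply the rule to a stylized channel whose time is divided into the epochs $I_i=\{2^i-1,\dots,2^{i+1}-2\}$, $i\in\N$.
Epoch $i$ uses a key $\kappa(i)$, which is a finite binary word, and every word is used infinitely often.
A jammer holds one key $u$, initially the empty word $\emptyset$.
At the start of an epoch with $\kappa(i)=u$, it may decide to jam the whole epoch.
Its key is then replaced by $u0$ or $u1$, each with probability $\frac12$, at the end of that epoch.
The cost is $1$ for a jammed step and $0$ otherwise.

The state is $(r,u,z)$, where $r$ is the clock and $z\in\{0,1\}$ indicates a jam that began at an earlier step of the current epoch.
The initial state is $x_0=(0,\emptyset,0)$.
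We will prove that $\Jbar^\sigma=0$ for every policy.

\subsection{Failure of the Classical Bounds}

Let $T_i=2^{i+1}-1$.
After a jam in epoch $i$, the running average at the horizon $T_i$ exceeds $\frac12$.
A jammer that uses every opportunity therefore has pathwise limit superior at least $\frac12$ on every trajectory.
Also, $\sup_\sigma\gamma^\sigma_{T_i}>\frac12$ whenever $\kappa(i)=\emptyset$.
Hence neither pathwise bounds nor single-horizon values give a bound below $\frac12$.

The classical verification theorem~\cite{ABFGM93,Source} requires a bias $h:S\to\R$ with $\rho+h\ge c+Ph$ on $\Gamma$ and $\liminf_N\E^\sigma[h(X_N)]/N\ge0$ for every policy.
No such bias exists for $\rho<\frac12$.
Indeed, for $\kappa(i)=\emptyset$, let $\sigma_i$ jam epoch $i$ only.
Summing the inequality gives
\[
 \E^{\sigma_i}[h(X_{T_i})]\le h(x_0)+\rho T_i-2^i.
\]
Let $i_0$ be the first such epoch.
The state $X_{T_i}$ has the same law under $\sigma_{i_0}$ and $\sigma_i$.
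Therefore $\liminf_N\E^{\sigma_{i_0}}[h(X_N)]/N\le\rho-\frac12<0$.

\subsection{Local Certificate}

\begin{proposition}[Certificate for the jamming problem]
The strong bound $\rho=0$ has a local certificate without penalties whose variant is below $\omega^2$.
\end{proposition}

\begin{proof}
For a schedule $s=(n_1,\dots,n_k)$ let $m=8n_1^2$.
Select $N_1=n_1$, and let $N_{j+1}$ be the first entry of $s$ that is at least $2N_j$, as long as one exists.
If exactly $j<m$ entries are selected, set
\[
 U(s)=\omega\cdot(m-j)+(2N_j-n_k).
\]
Otherwise set $U(s)=0$.
When $U(s)>0$, an extension either increases $j$ or decreases the second term.
This is~\ref{L1}.

Let $U(s)=0$.
Take $\theta_{N_j}=1/(mN_j)$ for $j\le m$, and set all other coefficients to zero.
Then $\sum_t\lambda_t=1$ and $\lambda_t\le2/(m(t+1))$.
Hence the weight $\Lambda_i=\sum_{t\in I_i}\lambda_t$ of each epoch is at most $2/m$.
Define
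\[
 f(u)=\sup_{i:\kappa(i)=u}\Lambda_i,\qquad
 g(u)=\sum_{w}2^{-|w|}f(uw),
\]
where $w$ runs over all finite binary words.
Then $f\le2/m$ and $\sum_uf(u)\le1$.
Moreover, $g(u)=f(u)+\bar g(u)$ with $\bar g(u)=\frac12(g(u0)+g(u1))$.

Let $W_t=n_1^{-1}\sum_{t'\ge t}\lambda_{t'}$.
For $t\in I_i$ set
\begin{align*}
 h_t(t,u,0)&=g(u)-W_t,\\
 h_t(t,u,1)&=\bar g(u)+\sum_{t'\in I_i,\,t'\ge t}\lambda_{t'}-W_t,
\end{align*}
and set $h_t(r,u,z)=\infty$ for $r\ne t$.
At states with $r=t$, condition~\ref{R1} holds with equality for an idle step and for a step that continues a jam.
For a step that starts a jam, it reads $g(u)\ge\Lambda_i+\bar g(u)$, which holds because $\kappa(i)=u$.
Condition~\ref{R2} holds because $W_{n_k}=0$.

For~\ref{R3}, split the sum for $g(\emptyset)$ at the word length $2n_1$.
Each shorter length contributes at most $2/m$.
The remaining words together contribute at most $4^{-n_1}$.
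Thus
\[
 h_0(x_0)=g(\emptyset)-\frac1{n_1}\le\frac1{2n_1}+4^{-n_1}-\frac1{n_1}<0.\qedhere
\]
\end{proof}

The jammer can produce a peak at any one of infinitely many horizons.
The certificate shows that it cannot produce expected peaks at many of them together.

\section{Conclusion}
\label{sec:conclusion}

Weighted Poisson inequalities and an ordinal variant on lists of horizons give a sound and complete rule for expected long-run average costs.
The rule applies to every Borel Markov decision process, for a given initial distribution and all policies with integrable one-step costs.
Among rules with countably many reals and ordinals and Borel conditions, unbounded countable ordinals are necessary for one player, and none is sound and complete for lower bounds on the minimax cost of two players.
It remains open which structured models need only small ordinals, how to synthesize the variant together with the refutations, and which subclasses of games admit complete rules.

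\appendices

\section{Proofs of Lemmas~\ref{lem:sep} and~\ref{lem:size}}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
The image $Z\subseteq\R^d$ of the set of flows is nonempty and convex.
If the first alternative fails, $Z$ is disjoint from the convex set $O=[-\delta,\infty)^d$.
Hence some $\eta\ne0$ satisfies $\sup_{z\in Z}\eta\cdot z\le\inf_{z\in O}\eta\cdot z$.
The infimum must be finite, which forces $\eta\ge0$.
After normalizing $\eta$ to a probability vector, the infimum equals $-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $\mathcal P(S)$ be the Polish space of probability measures on $S$ with the weak topology.
The map
\[
 (x,a)\mapsto\bigl(x,\ c(x,a),\ p(\cdot\mid x,a)\bigr)
\]
from the standard Borel space $\Gamma$ to $S\times\R\times\mathcal P(S)$ is Borel.
By~\cite[Thm.~13.11]{Kechris95}, some Polish topology on $\Gamma$ with the same Borel sets makes it continuous.
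This gives~\ref{P1}.
Take a compatible complete metric $d$ and a dense sequence $(g_i)$ in $\Gamma$, and set
\[
 \ell_j(g)=\max\bigl\{\lceil|c(g)|\rceil,\ \min\{i\mid d(g,g_i)<2^{-j}\}\bigr\}.
\]
These functions are Borel, dominate $|c|$ and satisfy~\ref{P2}.

For the second statement, Prokhorov's theorem and a diagonal argument give a subsequence that converges weakly at each time.
By~\ref{P1}, the identities~\eqref{eq:flow} pass to the limit.
\end{proof}

\section{Proof of Lemma~\ref{lem:dst}}
\label{app:dst}

\begin{proof}
(i) A relation on $\N$ has the form $\{(i,j)\mid o_i<o_j\}$ for some ordinals exactly when it is a strict weak order without an infinite descending sequence.
This is a coanalytic condition.
The accepted set is therefore the projection of a coanalytic set.
If the height is bounded by $o$, the sequence $(o_i)$ ranges over the Polish space $o^\N$, where $o$ is discrete.
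The relation depends continuously on this sequence, so the accepted set is the projection of a Borel set.

(ii) By~\cite[Ex.~14.3]{Kechris95}, $E$ is the projection of a set $G=\bigcap_{i\in\N}O_i$, where the sets $O_i\subseteq\Omega^{d+1}$ are open and decreasing and $O_0=\Omega^{d+1}$.
For a tuple $w$ of words of length $n$, let $\phi(w)$ be the largest $i\le n$ such that every infinite extension of $w$ lies in $O_i$.
For $x\in\Omega^{d+1}$, the sequence $\phi(x|n)$ is nondecreasing, and it is unbounded exactly when $x\in G$.
Let $R$ consist of the tuples $x|n$ with $n\ge1$ and $\phi(x|n)>\phi(x|(n-1))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Source}
A.~Bahari Kordabad, R.~Majumdar, V.~R. Sathiyanarayana, and S.~Soudjani, ``Complete certificates for long-run average costs,'' arXiv:2611.36435, 2026.

\bibitem{ABFGM93}
A.~Arapostathis, V.~S. Borkar, E.~Fern\'andez-Gaucherand, M.~K. Ghosh, and S.~I. Marcus, ``Discrete-time controlled Markov processes with average cost criterion: A survey,'' \emph{SIAM J. Control Optim.}, vol.~31, 1993.

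\bibitem{Hordijk74}
A.~Hordijk, \emph{Dynamic Programming and Markov Potential Theory}. Mathematisch Centrum, 1974.

\bibitem{Sennott89}
L.~I. Sennott, ``Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs,'' \emph{Oper. Res.}, vol.~37, 1989.

\bibitem{HL99}
O.~Hern\'andez-Lerma and J.~B. Lasserre, \emph{Further Topics on Discrete-Time Markov Control Processes}. Springer, 1999.

\bibitem{Yu19}
H.~Yu, ``On the minimum pair approach for average-cost Markov decision processes with countable discrete action spaces and strictly unbounded costs,'' arXiv:1902.10685, 2019.

\bibitem{MS25}
R.~Majumdar and V.~R. Sathiyanarayana, ``Sound and complete proof rules for probabilistic termination,'' in \emph{POPL}, 2025, arXiv:2404.19724.

\bibitem{AGIR26}
A.~Abate, M.~Giacobbe, S.~Ichtchenko, and D.~Roy, ``Complete $\omega$-regular supermartingale certificates,'' arXiv:2605.21134, 2026.

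\bibitem{AP86}
K.~R. Apt and G.~D. Plotkin, ``Countable nondeterminism and random assignment,'' \emph{J. ACM}, vol.~33, 1986.

\bibitem{Harel86}
D.~Harel, ``Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness,'' \emph{J. ACM}, vol.~33, 1986.

\bibitem{MS24}
R.~Majumdar and V.~R. Sathiyanarayana, ``Positive almost-sure termination: Complexity and proof rules,'' in \emph{POPL}, 2024, arXiv:2310.16145.

\bibitem{MaitraSudderth96}
A.~P. Maitra and W.~D. Sudderth, \emph{Discrete Gambling and Stochastic Games}. Springer, 1996.

\bibitem{Martin98}
D.~A. Martin, ``The determinacy of Blackwell games,'' \emph{J. Symbolic Logic}, vol.~63, 1998.

\bibitem{RV17}
J.~Renault and X.~Venel, ``Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces,'' \emph{Math. Oper. Res.}, vol.~42, 2017.

\bibitem{Simons72}
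S.~Simons, ``A convergence theorem with boundary,'' \emph{Pacific J. Math.}, vol.~40, 1972.

\bibitem{AMT98}
S.~A. Argyros, S.~Mercourakis, and A.~Tsarpalias, ``Convex unconditionality and summability of weakly null sequences,'' \emph{Israel J. Math.}, vol.~107, 1998.

\bibitem{Kechris95}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{BS78}
D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{Billingsley99}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd~ed. Wiley, 1999.

\end{thebibliography}

\end{document}
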